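# Competing with the best branch and bound tree for the nonlinear sum of ratios problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Branch and bound methods show that the maximum $v$ of a sum of $p$ concave–convex ratios is at most $\lambda$ by solving convex subproblems in the space of numerator and denominator values. Suppose that $N$ subproblems suffice for an instance when they are chosen with full knowledge of it. We give a deterministic algorithm that, without knowing $N$, proves $v\le\lambda+\epsilon$ with $\exp O\big(\sqrt{p\Lambda(\Lambda+\ln N)}\big)$ subproblems. Here $\Lambda$ is logarithmic in $p$, $1/\epsilon$ and the bounds on the numerators and denominators.

For numerators and denominators in $[1/2,2]$, large $p$, $\epsilon\le p^{-25}$ and $\epsilon^{-1}\le N\le\epsilon^{-p}$, this exponent is optimal up to an absolute constant among randomized methods that access the feasible set only through convex subproblems. In this setting, if a tree with $1/\epsilon$ leaves exists, verifying a bound takes $\epsilon^{-\Theta(\sqrt p)}$ subproblems in the worst case, while finding an $\epsilon$-optimal solution takes $\epsilon^{-\Theta(p)}$. Only subproblems are counted, not the work of choosing them.

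**Key words:** Sum of ratios problem; Global optimization; Concave envelope; Certificate; Low rank matrices

## 1. Introduction

We study the problem

$$\text{(P)}\qquad v=\max\ h(x)=\sum_{i=1}^p\frac{n_i(x)}{d_i(x)}\quad\text{subject to } x\in X .$$

Here $p\ge2$, the set $X\subseteq\mathbb R^n$ is nonempty, compact and convex, and the functions $n_i$ and $-d_i$ are finite and concave. Bounds $0<l_i\le n_i\le u_i$ and $0<L_i\le d_i\le U_i$ on $X$ are given. The problem is NP-hard already for very few ratios [8, 16].

Many global methods for problem (P) work in the *outcome space* of numerator and denominator values. Benson [4] subdivides this space into rectangles and maximizes a concave envelope over the feasible part of each. Kuno [14] uses products of trapezoids, and there are numerous other schemes, such as [7, 12]. These methods are compared either by experiment or by worst case estimates. The estimates, like those for approximation schemes [6, 17], are powers of $1/\epsilon$ whose exponent grows linearly with $p$. Neither comparison says how far a method is from the best that could have been done on the instance at hand. The distance can be very large. Section 5 gives an instance that $p$ subproblems settle and on which both algorithms of [4] need at least $(72\epsilon)^{-p}$.

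Two features of [4] make a precise question possible. First, the data $X,n_i,d_i$ enter only through convex subproblems with a common set of constraints. Methods with different cells and different bounds can therefore be measured in one unit. Second, in the three runs reported there, the final value appears at iterations 9 of 17, 2 of 24 and 24 of 37. The remaining iterations only verify it. We ask: *if some choice of $N$ subproblems verifies a bound, how many does a method need when it must discover what to ask?*

This article answers the question up to a constant factor in the exponent, over a wide range of $N$. Put

$$G=\sum_{i=1}^p \frac{u_iU_i}{L_i^2},\qquad \Lambda=\ln\frac{2pG}{\epsilon},\qquad 0<\epsilon\le G .$$

Whenever $N$ subproblems can prove $v\le\lambda$, our algorithm proves $v\le\lambda+\epsilon$ with

$$\exp O\Big(\sqrt{p\Lambda(\Lambda+\ln N)}\Big)$$

subproblems (Theorem 2). The comparison covers every subdivision of the outcome space into convex cells and every concave overestimator.

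Now let all numerators and denominators lie in $[1/2,2]$, let $p$ be large, and let $\epsilon\le p^{-25}$ and $\epsilon^{-1}\le N\le\epsilon^{-p}$. For methods that access $X$ only through convex subproblems, Theorem 3 gives a matching lower bound. The optimal count is then

$$\exp\Theta\Big(\sqrt{p\,\ln(1/\epsilon)\,\ln N}\Big).$$

On a logarithmic scale, this is the geometric mean of the best count for the instance and the cost of a grid search. Theorem 4 shows that no such saving is possible for finding an $\epsilon$-optimal solution.

Guarantees relative to the best certificate are known in other settings. These include Lipschitz optimization by function evaluations [2, 9, 20] and approximation of planar Pareto curves [5]. The closest work is that of Har-Peled, Jones and Rahul [10], who classify points against a convex body in low dimensions with a separation oracle. We borrow their idea of testing a deep point, so that either answer is useful. In fixed dimension, a theorem of Mustafa and Ray [18] supplies such points and yields a bound of order $N^p\Lambda^2$, which we also record.

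The square root comes from Theorem 1, a new statement about real matrices of low rank. It is related to the square root bounds for the log-rank conjecture [15, 19] and their extension in [11]. The results there concern Boolean matrices or matrices whose entries are restricted by sign, integrality or separation conditions. We need entries of both signs with no separation, together with the right joint dependence on accuracy and density. The final bound resembles that for finding resolution proofs [3], although the argument is different.

Section 2 defines certificates and proves the matrix theorem. Section 3 states and analyzes the algorithm, and Section 4 proves the lower bounds. Section 5 treats computational issues and an example. Section 6 concludes.

## 2. Preliminaries

### 2.1. SUBPROBLEMS AND CERTIFICATES

Following [4], let $H=\{(t,s)\in\mathbb R^{2p}\mid l\le t\le u,\ L\le s\le U\}$ and $g(t,s)=\sum_i t_i/s_i$. Consider the constraints

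$$x\in X,\qquad (t,s)\in H,\qquad t_i\le n_i(x),\quad s_i\ge d_i(x),\quad i=1,\dots,p. \tag{1}$$

Let $K$ be the set of pairs $(t,s)$ that satisfy (1) for some $x$. Since (1) implies $h(x)\ge g(t,s)$, with equality at $(t,s)=(n(x),d(x))$, we have $v=\max_K g$.

The set $K$ is nonempty, compact and convex. It is closed under decreasing $t$ and increasing $s$ within $H$. Call any subset of $H$ with these properties an *outcome set*. Every outcome set arises from an instance: take it as $X$, with the coordinates as numerators and denominators.

A *subproblem* maximizes an upper semicontinuous concave function $\varphi:H\to[-\infty,\infty)$ subject to (1). Its answer is the value $\max_K\varphi$ and, if this is finite, an optimal solution.

DEFINITION 1. A *certificate of size $N$ for $v\le\lambda$* is a list of $N$ subproblems such that $\max_{K'}g\le\lambda$ for every outcome set $K'\supseteq K$ on which these subproblems have the same values as on $K$.

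Suppose that compact convex cells cover $H$. On each cell, take the concave envelope of $g$, or any upper semicontinuous concave overestimator, and extend it by $-\infty$. If all the resulting subproblems have value at most $\lambda$, they form a certificate. Thus a branch and bound tree with $N$ leaves gives a certificate of size $N$.

More generally, consider any error-free method that sees only $H$, the subproblem values and the optimal pairs $(t,s)$. When it concludes $v\le\lambda$, its subproblems form a certificate, because its answers are also correct answers for each $K'$ in Definition 1.

We next normalize. With $2p$ subproblems, compute $\bar t_i=\max_Kt_i$ and $\underline s_i=\min_Ks_i$. Use the coordinates

$$\frac{t_i-l_i}{\bar t_i-l_i},\qquad \frac{U_i-s_i}{U_i-\underline s_i},$$

and omit those with denominator zero, since the corresponding variables are constant on $K$. Let $m\le2p$ be the number that remain. If $m=0$, then $K$ is a known point, so we assume $m\ge1$.

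Through Section 3 we use these coordinates. Then $K\subseteq[0,1]^m$ contains the unit vectors, and $0\le z'\le z\in K$ implies $z'\in K$. On $[0,1]^m$, the function $g$ is nondecreasing. Bounding its partial derivatives gives

$$|g(z)-g(z')|\le G\|z-z'\|_\infty. \tag{2}$$

Call $a\in[0,1]^m$ *valid* if $a\cdot z\le1$ for all $z\in K$.

LEMMA 1.

(i) *For $y\in[0,1]^m$, one subproblem either shows that $y\in K$ and supplies a corresponding $x$, or gives a valid $b$ with $b\cdot y>1$.*

(ii) *If $v\le\lambda$ has a certificate of size $N$, there are at most $N$ valid vectors $a_j$ such that every $z\in[0,1]^m$ with $g(z)>\lambda$ satisfies $a_j\cdot z\ge1$ for some $j$.*

*Proof.* Suppose that $a\cdot z\le\beta$ on $K$, where $a\ge0$ and $a\neq0$. Then $\beta\ge\max_ia_i>0$, so $a/\beta$ is valid.

For (i), compute the Euclidean projection $\bar y$ of $y$ onto $K$. We have $\bar y\le y$, since otherwise their coordinatewise minimum would be a closer point of $K$. If $\bar y\ne y$, normalize the inequality $(y-\bar y)\cdot z\le(y-\bar y)\cdot\bar y$.

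For (ii), let $C_j=\{z\in[0,1]^m\mid\varphi_j(z)>\max_K\varphi_j\}$, and discard the empty sets. The convex set $C_j+\mathbb R^m_+$ is disjoint from $K$. Separation gives a valid $a_j$ with $a_j\cdot z\ge1$ on $C_j$.

Suppose that $z\in[0,1]^m$ has $a_j\cdot z<1$ for all $j$. Let $K'$ consist of the nonnegative points dominated by points of $\operatorname{conv}(K\cup\{z\})$. Each $z'\in K'\setminus K$ has $a_j\cdot z'<1$ for all $j$, so $K'$ meets no $C_j$. The subproblem values on $K'$ are therefore unchanged, and $g(z)\le\lambda$. □

### 2.2. A THEOREM ON MATRICES OF LOW RANK

The next result turns a set of nonpositive entries into a product distribution under which the mean entry is almost nonpositive.

THEOREM 1. *Let $\mu,\nu$ be probability measures on finite sets $I,J$. Let $F(i,j)=c_0+\alpha_i\cdot\beta_j$, where $\alpha_i,\beta_j\in\mathbb R^m$, and assume $|F|\le1$. Let $0<\sigma\le1/(10m)$, $\ell=\ln(1/\sigma)$ and $\ell\le q\le m\ell$. If*

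$$(\mu\otimes\nu)\{F\le0\}\ge e^{-q},$$

*then there are probability measures $\mu'\le M\mu$ and $\nu'\le M\nu$ with*

$$\mathbb E_{\mu'\otimes\nu'}F\le\sigma,\qquad\text{where } M=\exp\big(66\sqrt{mq\ell}\big).$$

The proof minimizes a penalized entropy over distributions on $\{F\le0\}$. Its second variation step adapts the classical passage from hypercontractivity to maximal correlation [1].

*Proof.* We may assume that $\mu$ and $\nu$ have full support. Write $W(\mu',\nu')=\mathbb E_{\mu'\otimes\nu'}F$, and suppose to the contrary that

$$W(\mu',\nu')>\sigma\quad\text{for all probability measures }\mu'\le M\mu,\ \nu'\le M\nu. \tag{3}$$

Set

$$\gamma=\frac12\sqrt{\frac q{m\ell}},\qquad \kappa=8m\gamma^2=\frac{2q}{\ell},\qquad \eta=\sigma^{18},\qquad B=e^{24q/\gamma}.$$

Then $5\sigma\le\gamma\le1/2$, $\kappa\le\min\{q,1/(5\sigma)\}$ and $B/\eta\le M$.

Let $\Pi$ be the compact set of probability measures $\pi\le B\,\mu\otimes\nu$ supported on $\{F\le0\}$. Denote the marginals of $\pi$ by $\pi_1,\pi_2$, and relative entropy by $D$. Define

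$$\Psi(\pi)=D(\pi\|\mu\otimes\nu)-(1-\gamma)\big[D(\pi_1\|\mu)+D(\pi_2\|\nu)\big],$$

$$\Phi(\pi)=\Psi(\pi)+\kappa\ln W(\pi_1,\pi_2).$$

By (3), $\Phi$ is continuous on $\Pi$. Conditioning $\mu\otimes\nu$ on $\{F\le0\}$ gives an element of $\Pi$ with $\Phi\le q$. From now on, let $\pi$ minimize $\Phi$, and write $W=W(\pi_1,\pi_2)$. Then $\sigma<W\le1$ and

$$\Psi(\pi)\le q+\kappa\ell=3q.$$

*The density constraint is rarely active.* Let $S=\{(i,j)\mid\pi(i,j)=B\mu(i)\nu(j)\}$. We claim that

$$\pi(S)\le\eta. \tag{4}$$

Otherwise, let $\pi'$ be $\pi$ conditioned on $S$, so that $\pi'\le M\,\mu\otimes\nu$. On the support of $\pi$, put

$$\psi=\gamma\ln\frac{\pi}{\mu\otimes\nu}+(1-\gamma)\ln\frac{\pi}{\pi_1\otimes\pi_2}.$$

Then $\mathbb E_\pi\psi=\Psi(\pi)\le3q$, whereas

$$\mathbb E_{\pi'}\psi=\gamma\ln B+(1-\gamma)\big[D(\pi'\|\pi_1\otimes\pi_2)+\ln\pi(S)\big]\ge24q-18\ell\ge6q.$$

For small $\tau\ge0$, the measure $\pi+\tau(\pi-\pi')$ belongs to $\Pi$. The derivative of $\Phi$ along this path at $\tau=0$ is

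$$\mathbb E_\pi\psi-\mathbb E_{\pi'}\psi+\kappa\,\frac{2W-W(\pi_1',\pi_2)-W(\pi_1,\pi_2')}{W}.$$

By (3), this is at most $-3q+2\kappa<0$. That contradicts minimality and proves (4).

*The second variation.* Unmarked norms below are those of $L^2(\pi)$. For functions $f$ of $i$ and $f'$ of $j$, write

$$C(f,f')=\mathbb E_{\pi_1\otimes\pi_2}\big[F(i,j)f(i)f'(j)\big].$$

For $w\in L^2(\pi)$ of mean zero, let $w_1=\mathbb E_\pi[w\mid i]$ and $w_2=\mathbb E_\pi[w\mid j]$, and define

$$Q(w)=\|w\|^2-(1-\gamma)\big(\|w_1\|^2+\|w_2\|^2\big)+\frac{2\kappa}{W}C(w_1,w_2).$$

If $w$ vanishes on $S$, then $(1+\tau w)\pi\in\Pi$ for small $|\tau|$. The second derivative of $\Phi$ along this path at zero is $Q(w)-\kappa(\dot W/W)^2$, where $\dot W$ is the derivative of $W$. Hence $Q(w)\ge0$ for such $w$.

For a general $w$ of mean zero, let $\tilde w$ be its orthogonal projection onto the functions of mean zero that vanish on $S$. By (4),

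$$\|w-\tilde w\|^2=\mathbb E_\pi[w^2\mathbf 1_S]+\frac{(\mathbb E_\pi[w\mathbf 1_S])^2}{1-\pi(S)}\le2\eta\|w\|_\infty^2 .$$

The quadratic form $Q$ has norm at most $1+2\kappa/\sigma\le\sigma^{-2}$. Therefore

$$Q(w)\ge-\sigma^{-2}\|w-\tilde w\|\,\|w+\tilde w\|\ge-3\sigma^{7}\|w\|_\infty^2. \tag{5}$$

*The test functions.* Center $F$ in both variables:

$$\tilde F(i,j)=(\alpha_i-\mathbb E_{\pi_1}\alpha)\cdot(\beta_j-\mathbb E_{\pi_2}\beta).$$

This kernel has rank at most $m$ and satisfies $|\tilde F|\le4$. It represents $C$ on functions of mean zero. Since $\pi$ is supported on $\{F\le0\}$,

$$\mathbb E_\pi\tilde F=\mathbb E_\pi F-W\le-W.$$

Take a singular value decomposition $\tilde F=\sum_k\theta_k\,\xi_k\otimes\xi_k'$ with respect to $\pi_1$ and $\pi_2$, with $\theta_k>0$. The singular functions have mean zero. Let $V$ and $V'$ be the spans of the $\xi_k$ and of the $\xi_k'$ with $\theta_k\ge\sigma^2$.

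For each $i$ in the support of $\pi_1$, we have $\sum_k\theta_k^2\xi_k(i)^2=\mathbb E_{\pi_2}\tilde F(i,\cdot)^2\le16$. Thus every unit vector of $V$ has supremum norm at most $4\sigma^{-2}$. The same holds for $V'$.

Choose orthonormal bases $(f_k)$ of $V$ and $(f_k')$ of $V'$ that diagonalize the pairing $\mathbb E_\pi[ff']$. Denote its diagonal entries by $\rho_k\in[0,1]$. The terms with $\theta_k<\sigma^2$ contribute at most $m\sigma^2\le W/10$ in absolute value to $\mathbb E_\pi\tilde F$. Consequently

$$\sum_k\rho_k\,C(f_k,f_k')\le-W/2. \tag{6}$$

Now take $w=f_k+f_k'$. By (5), $Q(w)\ge-192\sigma^3\ge-2\gamma$. Moreover,

$$\|w\|^2=2(1+\rho_k),\qquad w_1=(1+\rho_k)f_k+e,\qquad w_2=(1+\rho_k)f_k'+e',$$

where $e\perp V$ and $e'\perp V'$ have mean zero. We have $C(f_k,e')=C(e,f_k')=0$ and $|C(e,e')|\le\sigma^2\|e\|\|e'\|$. Since $2\kappa\sigma^2/W\le2/5$ and $1-\gamma\ge1/2$, the total contribution of $e$ and $e'$ to $Q(w)$ is nonpositive. Hence

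$$-2\gamma\le2(1+\rho_k)-2(1-\gamma)(1+\rho_k)^2+\frac{2\kappa}W(1+\rho_k)^2C(f_k,f_k').$$

It follows that

$$\frac\kappa WC(f_k,f_k')\ge\frac{\rho_k}{1+\rho_k}-2\gamma\ge\frac{\rho_k}2-2\gamma .$$

Multiply by $\rho_k$ and sum over the at most $m$ indices. Since $\rho^2/2-2\gamma\rho\ge-2\gamma^2$, inequality (6) gives

$$-\kappa/2\ge-2m\gamma^2=-\kappa/4,$$

a contradiction. □

## 3. The Verification Algorithm

The algorithm receives $\lambda$ and $\epsilon$. It keeps a set $R$ of grid points with high objective value that have not yet been shown infeasible. It also keeps a set $A$ of grid vectors that have not yet been shown invalid. Each subproblem is chosen so that either answer removes a sizable share of the points or of the most promising vectors.

### 3.1. STATEMENT

Let $\delta=1/\lceil20G/\epsilon\rceil$, and let $\Gamma$ be the grid in $[0,1]^m$ with spacing $\delta/(2m)$. Say that $a$ *catches* $z$ if $a\cdot z\ge1+4\delta$.

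*Step 0 (Initialization):* Normalize as in Section 2.1. Set $R=\{z\in\Gamma\mid g(z)\ge\lambda+\epsilon/2\}$ and $A=\Gamma$.

*Step 1 (Termination):* If $R=\emptyset$, stop and report $v\le\lambda+\epsilon$.

*Step 2 (Screening):* For $a\in A$, let $c(a)$ be the number of points of $R$ that $a$ catches. If all these numbers are zero, take any $z\in R$, apply Lemma 1(i) to $z/(1+5\delta)$, and stop with the resulting $x$. Otherwise, let $k$ be the largest integer with $2^k\le\max_A c$, and put

$$A'=\{a\in A\mid c(a)\ge2^k\}.$$

*Step 3 (Selection):* For $y\in\Gamma$, define

$$\operatorname{share}(y)=\frac{|\{a\in A'\mid a\cdot y>1\}|}{|A'|},\qquad \operatorname{depth}(y)=\min_{\substack{b\in[0,1]^m\\ b\cdot y>1}}\frac{|\{z\in R\mid b\cdot z>1\}|}{|R|},$$

where an empty minimum is 1. Choose $y$ to maximize the smaller of these two numbers.

*Step 4 (Evaluation):* Apply Lemma 1(i) to $y$. If $y\in K$, delete from $A$ every $a$ with $a\cdot y>1$. Otherwise, use the valid vector $b$ obtained to delete from $R$ every $z$ with $b\cdot z>1$. Go to Step 1.

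### 3.2. THE NUMBER OF SUBPROBLEMS

THEOREM 2. *Let $0<\epsilon\le G$. On every instance the algorithm stops. It either reports correctly that $v\le\lambda+\epsilon$, or returns $x\in X$ with $h(x)>\lambda$.*

*If $v\le\lambda$ has a certificate of size at most $N$, where $N\ge1$, then the algorithm reports $v\le\lambda+\epsilon$ after at most*

$$\min\Big\{\exp\Big(C\sqrt{p\Lambda(\Lambda+\ln N)}\Big),\ C_pN^p\Lambda^2\Big\}$$

*subproblems. Here $C$ is an absolute constant and $C_p$ depends only on $p$.*

*Proof.* Step 4 never deletes a feasible point from $R$ or a valid vector from $A$.

Suppose that the algorithm stops in Step 1. Rounding any $z\in K$ down to $\Gamma$ gives a point of $K$, which was therefore never in $R$. By (2), $g(z)\le\lambda+\epsilon$.

For each $z\in R$, inequality (2) also gives

$$g\big(z/(1+5\delta)\big)\ge\lambda+\epsilon/2-5\delta G>\lambda. \tag{7}$$

If a valid $a$ satisfies $a\cdot z\ge1+5\delta$, then rounding $a$ down to $\Gamma$ gives a valid vector that catches $z$. Thus, at a stop in Step 2, Lemma 1(i) forces $z/(1+5\delta)\in K$, and (7) gives $h(x)>\lambda$.

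If a certificate of size $N$ exists, the same rounding, Lemma 1(ii) and (7) show that at most $N$ vectors of $A$ together catch all of $R$. Hence, in every iteration,

$$c(a)\ge|R|/(2N)\quad\text{for all }a\in A'. \tag{8}$$

We now bound the maximum in Step 3 from below. Put $\sigma=\delta/(4m)$ and $\ell=\ln(1/\sigma)$. Then $\ell=O(\Lambda)$ and $|\Gamma|\le e^{m\ell}$. Let

$$q=\min\{m\ell,\ \max\{\ell,\ln 2N\}\},$$

with $q=m\ell$ if there is no certificate. Let $\mu$ and $\nu$ be uniform on $R$ and $A'$, and set

$$F(z,a)=\frac{1+4\delta-a\cdot z}{2m}.$$

By (8) and the fact that $c(a)\ge1$ on $A'$, we have $(\mu\otimes\nu)\{F\le0\}\ge e^{-q}$. Theorem 1 supplies $\mu'\le M\mu$ and $\nu'\le M\nu$ whose means $\bar z$ and $\bar a$ satisfy

$$\bar a\cdot\bar z\ge1+3\delta .$$

Let $y$ be $\bar z/(1+\delta)$ rounded down to $\Gamma$. If $b\in[0,1]^m$ and $b\cdot y>1$, then $b\cdot\bar z>1+\delta$. Since $b\cdot z\le m$ on $R$, it follows that $\mu'\{z\mid b\cdot z>1\}\ge\delta/m$.

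Similarly, $\nu'\{a\mid a\cdot\bar z\ge1+2\delta\}\ge\delta/m$. Each such $a$ has

$$a\cdot y\ge\frac{1+2\delta}{1+\delta}-\frac\delta2>1 .$$

Therefore both $\operatorname{depth}(y)$ and $\operatorname{share}(y)$ are at least

$$\theta=\frac\delta m\exp\big(-66\sqrt{mq\ell}\big).$$

An iteration whose test point is infeasible multiplies $|R|$ by at most $1-\theta$. There are at most $1+\theta^{-1}\ln|\Gamma|$ such iterations.

The integer $k$ never increases and takes at most $1+\log_2|\Gamma|$ values. While $k$ is constant, $A'$ only shrinks, and each feasible test point multiplies $|A'|$ by at most $1-\theta$. The total number of executions of Step 4 is thus at most

$$(2+\log_2|\Gamma|)\,(1+\theta^{-1}\ln|\Gamma|). \tag{9}$$

This proves termination and the first bound.

For the second bound we use the following theorem [18]. Given a finite $R\subset\mathbb R^{2p}$ and $0<\alpha\le1$, there are $O_p(\alpha^{-p})$ subsets of $R$, each of size $\Omega_p(\alpha|R|)$, such that every halfspace containing at least $\alpha|R|$ points of $R$ contains one of the subsets.

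Take $\alpha=1/(2N)$. By (8), one of these subsets, say $R'$, is caught entirely by a fraction $\Omega_p(N^{-p})$ of $A'$. Let $z^0\in\operatorname{conv}R'$ be a centerpoint, so that every closed halfspace containing $z^0$ contains at least $|R'|/(m+1)$ points of $R'$. Rounding $z^0$ down to $\Gamma$ gives a point of depth $\Omega_p(1/N)$ and share $\Omega_p(N^{-p})$. Hence (9) also holds with $\theta=\Omega_p(N^{-p})$. □

## 4. Two Lower Bounds

In this section a *method* may be randomized, and it knows $H$ and the functions $n_i,d_i$. It learns about $X$ only by maximizing upper semicontinuous concave functions of $(x,t,s)$ subject to (1). The value $-\infty$ is allowed, so arbitrary closed convex constraints may be added. It must succeed with probability at least $2/3$ on every instance, whichever optimal solutions it is given.

An *envelope tree* is a binary branch and bound tree that splits $H$ by hyperplanes and bounds each cell by the concave envelope of $g$ on that cell.

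### 4.1. A FAMILY OF LINEAR INSTANCES

The construction uses three known ideas. Linearized squares force integrality, as in [16]. Incidences are lifted to halfspaces, as in the lower bounds of [18]. Points are hidden by making their averages feasible, as in [13].

Let $p\ge5$ and $\epsilon\le p^{-25}$. Put

$$r=\lfloor\epsilon^{-1/25}\rfloor\ge p,\qquad \rho=(8\epsilon r^4)^{1/2}\le\frac1{16r^8}.$$

Choose positive integers $b,c$ with $4cb^2\le p$. Put $k=bc$, and divide $\{1,\dots,k\}$ into blocks $B_1,\dots,B_c$ of size $b$.

The variables are $x=(y,Y,w)$. Here $y\in\mathbb R^k$ and $w\in\mathbb R$, and there is one variable $Y_{ij}$ for each pair $i\le j$ in a common block. Their total number $n$ satisfies $n+1\le p$. They range over the box

$$X_{\rm box}=[0,r-1]^k\times[0,r^2]^{n-k}.$$

The first $k$ ratios are $1/(1+\rho y_i)$. All other denominators equal 1. For $k<i\le n$, let $n_i(x)=1+\rho x_i$. Let

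$$n_{n+1}(x)=1+\rho\sum_{i\le k}x_i-\rho\sum_{k<i\le n}x_i+\rho^2\Big(\frac w{2r^3}-\sum_{i\le k}Y_{ii}\Big),$$

and let any remaining numerators equal 1. Then

$$h(x)=p+\rho^2\Big(\frac w{2r^3}-\sum_{i\le k}\Big(Y_{ii}-\frac{y_i^2}{1+\rho y_i}\Big)\Big). \tag{10}$$

Let $H$ be the smallest rectangle containing the numerator and denominator values on $X_{\rm box}$. It lies in $[1/2,2]^{2p}$.

Let $\Omega=\{0,\dots,r-1\}^k$. For $y\in\Omega$, put

$$x^0(y)=\big(y,(y_iy_j),0\big),\qquad x^1(y)=\big(y,(y_iy_j),1/r\big).$$

By (10),

$$p+3.5\,\epsilon\le h(x^1(y))\le p+4\epsilon. \tag{11}$$

For a quadratic polynomial $f(y)$ with no products across blocks, let $[f]$ be the affine function of $x$ obtained by replacing each $y_iy_j$ with $Y_{ij}$. Consider the following inequalities, with integer offsets $e$ and $e_\iota$:

$$[(y_i-e)(y_i-e-1)]\ge0,\qquad i\le k,\quad -1\le e<r, \tag{12}$$

$$[(y_i-y_j-e)^2]\ge0,\qquad i<j\text{ in one block},\quad |e|<r, \tag{13}$$

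$$\sum_{\iota=1}^c\Big[\Big(\sum_{i\in B_\iota}a_iy_i-e_\iota\Big)^2\Big]-w\ge0,\qquad 0\le e_1,\dots,e_c<r^3. \tag{14}$$

System (14) depends on a vector $a\in\Omega$, which will be hidden from the method.

LEMMA 2. *Let $X\subseteq X_{\rm box}$ be a nonempty polytope that satisfies (12) and (13).*

(i) *If $X$ satisfies (14) for some $a\in\Omega$, an envelope tree with at most $r^{4c}$ leaves proves $v\le p+\epsilon/2$.*

(ii) *If $X$ satisfies $1/r-w\ge0$, an envelope tree with at most $r^3$ leaves proves $v\le p+4.5\,\epsilon$.*

*Proof.* For (i), first suppose that $x\in X_{\rm box}$ satisfies (12)–(14) with right-hand sides $-\Delta$, where $\Delta\ge0$. Let $\hat y\in\Omega$ be nearest to $y$, and put $E_i=[(y_i-\hat y_i)^2]+\Delta$, treating $\hat y$ as constant.

By (12), $E_i\ge|y_i-\hat y_i|$. Since $|y_i-\hat y_i|\le1/2$,

$$Y_{ii}-y_i^2=E_i-\Delta-(y_i-\hat y_i)^2\ge E_i/2-\Delta. \tag{15}$$

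By (13), $[(y_i-\hat y_i)(y_j-\hat y_j)]\le(E_i+E_j)/2$ within each block. Applying (14) with $e_\iota=\sum_{i\in B_\iota}a_i\hat y_i$ gives $w\le r^3\sum_iE_i+\Delta$. Together with (10) and (15), this yields

$$h(x)\le p+\rho^2r\Delta. \tag{16}$$

For $z=(t,s)\in H$, define $x(z)\in X_{\rm box}$ by $x_i(z)=(s_i-1)/\rho$ for $i\le k$ and $x_i(z)=(t_i-1)/\rho$ for $k<i\le n$. Put $\tau(z)=n_{n+1}(x(z))-t_{n+1}$. Both maps are affine, and

$$g(z)=h(x(z))-\tau(z).$$

Suppose that $(x,z)$ satisfies (1). Then $x_i(z)\ge x_i$ for $i\le k$ and $x_i(z)\le x_i$ for $i>k$. The signs and sizes of the coefficients of $n_{n+1}$ give

$$\tau(z)\ge n_{n+1}(x(z))-n_{n+1}(x)\ge\frac\rho2\|x(z)-x\|_1 .$$

Every variable in (12)–(14) has a coefficient of absolute value at most $2r^4$. Hence $K$ satisfies the linear inequalities

$$\tau(z)\ge0,\qquad f(x(z))+4r^4\tau(z)/\rho\ge0, \tag{17}$$

where $f$ runs over the left-hand sides of (12)–(14). By (16), every $z\in H$ that satisfies (17) has

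$$g(z)\le p+(4r^5\rho-1)\tau(z)\le p.$$

Relax the right-hand sides of (17) to $-\zeta$. By compactness, for some $\zeta>0$ we have $g\le p+\epsilon/2$ on the relaxed polytope. Branch successively on its defining hyperplanes. Each branching cuts off a cell disjoint from $K$. On the last cell, the concave envelope is at most the constant $p+\epsilon/2$. The number of leaves is at most $r^{3c}+3r^2\le r^{4c}$.

For (ii), replace (14) by $1/r-w\ge0$. Then (10) and (15) give $h(x)\le p+4\epsilon+\rho^2r\Delta$ in place of (16). The rest of the argument is unchanged and uses at most $3r^2+1\le r^3$ leaves. □

Fix an integer $J$ with $1\le J\le k$. Let $X_0$ be the convex hull of all points $x^0(y)$ and all averages

$$\frac1{J+1}\sum_{j=0}^Jx^1(y^j),\qquad y^0,\dots,y^J\in\Omega\text{ affinely independent}. \tag{18}$$

For $a,y\in\Omega$, define

$$X_a^-=\{x\in X_0\mid x\text{ satisfies (14)}\},\qquad X_y^+=\operatorname{conv}\big(X_0\cup\{x^1(y)\}\big).$$

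All these polytopes contain the points $x^0(\cdot)$, and all satisfy (12), (13) and $w\le1/r$.

LEMMA 3.

(i) *Each $x\in X_0$ belongs to $X_a^-$ for all but a fraction $r^{1-J}$ of the vectors $a\in\Omega$.*

(ii) *For each subproblem, there are at most $r^{J-1}$ vectors $y\in\Omega$ for which its value on $X_y^+$ exceeds its value on $X_0$.*

*Proof.* An affine subspace of dimension $j$ contains at most $r^j$ points of $\Omega$, since it projects injectively onto some $j$ coordinates.

Suppose that an average (18) violates (14). Then the mean of $J+1\le r$ nonnegative integers is less than $1/r$, so all of them vanish. Hence $a\cdot(y^j-y^0)=0$ for $j=1,\dots,J$. These independent equations hold for at most a fraction $r^{-J}$ of the vectors $a$. By Carathéodory's theorem, $x$ is a convex combination of at most $n+1\le r$ generators of $X_0$. This proves (i).

For (ii), suppose that the value increases for affinely independent $y^0,\dots,y^J$. For each $j$ there is an improving solution whose $x$-part is

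$$(1-\tau_j)\tilde x^j+\tau_jx^1(y^j),\qquad \tilde x^j\in X_0,\quad \tau_j>0 .$$

Average these solutions with weights proportional to $1/\tau_j$. By concavity, the result is still improving. By (18), its $x$-part lies in $X_0$, which is a contradiction. The exceptional vectors $y$ therefore lie in an affine subspace of dimension at most $J-1$. □

### 4.2. VERIFYING A BOUND

THEOREM 3. *There are absolute constants $p_0$ and $c_1>0$ with the following property. Let $p\ge p_0$, $\epsilon\le p^{-25}$, $\epsilon^{-1}\le N\le\epsilon^{-p}$ and $\lambda=p+\epsilon/2$. Consider any method that distinguishes $v\le\lambda$ from $v>\lambda+\epsilon$. There is an instance with affine $n_i,d_i$, a polytope $X$ and $H\subseteq[1/2,2]^{2p}$ such that*

(i) *an envelope tree with at most $N$ leaves proves $v\le\lambda$, and*

(ii) *for a suitable choice of optimal solutions, the expected number of subproblems solved by the method is at least*

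$$\exp\Big(c_1\sqrt{p\,\ln(1/\epsilon)\,\ln N}\Big).$$

*Proof.* Choose

$$c=\min\Big\{\Big\lfloor\frac p4\Big\rfloor,\Big\lfloor\frac{\ln N}{\ln(1/\epsilon)}\Big\rfloor\Big\},\qquad b=\Big\lfloor\sqrt{\frac p{4c}}\Big\rfloor,\qquad J=\Big\lfloor\frac k2\Big\rfloor .$$

Since $r^{4c}\le N$, Lemma 2(i) shows that every $X_a^-$ has property (i). By (11), every $X_y^+$ has $v>\lambda+\epsilon$.

Fix a reference answer to each subproblem on $X_0$. On the other instances, return the reference answer whenever it is correct. It is correct for $X_a^-$ if the value is $-\infty$ or the $x$-part lies in $X_a^-$. It is correct for $X_y^+$ if the value does not increase.

Put $T=\lfloor r^{J-1}/12\rfloor$. Fix the random choices of the method, and follow its run on $X_0$ for at most $T$ subproblems. By Lemma 3, this part of the run is the same on $X_a^-$ for all but a fraction $Tr^{1-J}\le1/12$ of the $a$. It is the same on $X_y^+$ for all but a fraction $Tr^{J-1-k}\le1/12$ of the $y$.

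Let $\mathcal E$ be the event that the method answers "$v\le\lambda$" after at most $T$ subproblems. On every $X_y^+$, the probability of $\mathcal E$ is at most $1/3$. Hence it is at most $5/12$ on $X_0$, and at most $1/2$ on some $X_a^-$. On that instance, the method solves more than $T$ subproblems with probability at least $1/6$.

Finally,

$$k\ge\frac{\sqrt{pc}}4,\qquad c\ge\frac{\ln N}{8\ln(1/\epsilon)},\qquad \ln r\ge\frac{\ln(1/\epsilon)}{50}.$$

For large $p_0$, these inequalities show that $T/6$ is at least the stated bound. □

For $H\subseteq[1/2,2]^{2p}$ we have $G\le16p$, so $\Lambda=O(\ln(1/\epsilon))$ in the range of Theorem 3. Theorems 2 and 3 therefore match there, up to an absolute constant in the exponent.

### 4.3. FINDING A SOLUTION

The next result shows why the level $\lambda$ is part of the input in Theorem 2.

THEOREM 4. *There are absolute constants $p_0$ and $c_2>0$ with the following property. Let $p\ge p_0$ and $\epsilon\le p^{-25}$, and consider any method that finds $x\in X$ with $h(x)\ge v-\epsilon$. There is a linear instance with $H\subseteq[1/2,2]^{2p}$ on which an envelope tree with at most $1/\epsilon$ leaves has upper bound at most $v+\epsilon$, but the method solves at least $\epsilon^{-c_2p}$ subproblems in expectation, for a suitable choice of optimal solutions.*

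*Proof.* Take $b=J=1$ and $c=k=\lfloor p/4\rfloor$. By (11) and Lemma 2(ii), every $X_y^+$ has the required tree.

The set $X_0$ satisfies (14) with $a=(1,\dots,1)$, because a violation by (18) would force $y^0=y^1$. By Lemma 2(i), $h\le p+\epsilon/2$ on $X_0$. An acceptable output for $X_y^+$ must therefore lie outside $X_0$.

A point outside $X_0$ belongs to at most one $X_y^+$. To see this, apply Lemma 3(ii) to the function that is zero when $x$ equals that point and $-\infty$ otherwise.

Use reference answers as before. For fixed random choices, the first $T$ answers differ from the reference answers for at most $T$ vectors $y$. The reference output is acceptable for at most one more. Thus, with $T=\lfloor r^k/2\rfloor-1$, there is a $y$ for which success within $T$ subproblems has probability at most $1/2$. The expected count on $X_y^+$ is at least $T/6\ge\epsilon^{-c_2p}$. □

Testing every point of $\Gamma$ finds an $\epsilon$-optimal solution with $\epsilon^{-O(p)}$ subproblems in this setting. The exponent in Theorem 4 is therefore also of the right order.

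## 5. Computational Issues and an Example

Three issues bear on the use of Theorem 2.

The first is the choice of $\lambda$. Given an incumbent $\bar x$, take $\lambda=h(\bar x)+\epsilon$. The algorithm then either improves $\bar x$ by more than $\epsilon$ or proves it $2\epsilon$-optimal. If some tree with $N$ leaves proves $\bar x$ to be $\epsilon$-optimal, the bounds of Theorem 2 apply.

The second is what is counted. We assume that subproblems are solved exactly. Steps 2 and 3 do not involve $X$, $n_i$ or $d_i$, but they search a grid whose size is exponential in $p$. The benchmark likewise pays nothing for choosing cells or constructing envelopes. Our theorems measure access to the convex model, not total running time.

The third is the size of the constants, which we have not optimized. The first bound of Theorem 2 is of interest when $p$ is large. For a few ratios the second is the relevant one, as the following example shows.

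EXAMPLE 1. Let $X=[1,2]^p$, $n_i(x)=d_i(x)=x_i$ and $H=[1,2]^{2p}$, so that $v=p$. Maximizing $t_i-s_i$ for each $i$ gives a certificate of size $p$ for $v\le p$. By Theorem 2, our algorithm proves $v\le p+\epsilon$ with $O_p(\ln^2(1/\epsilon))$ subproblems as $\epsilon\to0$.

The Bisection and Omega Algorithms of [4] subdivide only the denominator intervals. Consider a leaf with intervals $[\hat L_i,\hat U_i]$, and take the feasible point $t_i=s_i=(\hat L_i+\hat U_i)/2$. By the envelope formula [4, Theorem 2], the envelope of the $i$th ratio exceeds 1 there by

$$\frac{\hat U_i-\hat L_i}{2\hat L_i\hat U_i}\,\min\{\hat U_i-1,\ 2-\hat L_i\}.$$

If the interval meets $[4/3,5/3]$, this is at least $(\hat U_i-\hat L_i)/24$. To prove $v\le p+\epsilon$, the leaves must therefore cover $[4/3,5/3]^p$ by boxes with sides at most $24\epsilon$. Both algorithms need at least $(72\epsilon)^{-p}$ leaves.

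## 6. Concluding Remarks

A single algorithm competes with all convex subdivision and bounding schemes in the outcome space of problem (P), when subproblems are counted and an extra tolerance $\epsilon$ is allowed. In the range of Theorem 3, its exponent is optimal up to a constant factor.

The upper bound uses only that $g$ is monotone and Lipschitz. It therefore applies, with the corresponding Lipschitz constant, to any nondecreasing Lipschitz function of finitely many concave functions with given bounds. Sums of products of positive concave functions are one example.

Two questions remain. We do not know the right order when $N$ is much smaller than $1/\epsilon$, where the conjectural bound is $N^{O(\sqrt p)}$ times a polylogarithmic factor. We also do not know whether good test points can be chosen without searching the grid.

## References

1. Ahlswede, R. and Gács, P. (1976), Spreading of sets in product spaces and hypercontraction of the Markov operator, *Annals of Probability* 4: 925–939.
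2. Bachoc, F., Cesari, T. and Gerchinovitz, S. (2021), Instance-dependent bounds for zeroth-order Lipschitz optimization with error certificates, *Advances in Neural Information Processing Systems* 34.
3. Ben-Sasson, E. and Wigderson, A. (2001), Short proofs are narrow: resolution made simple, *Journal of the ACM* 48: 149–169.
4. Benson, H.P. (2002), Using concave envelopes to globally solve the nonlinear sum of ratios problem, *Journal of Global Optimization* 22: 343–364.
5. Daskalakis, C., Diakonikolas, I. and Yannakakis, M. (2016), How good is the chord algorithm?, *SIAM Journal on Computing* 45: 811–858.
6. Depetrini, D. and Locatelli, M. (2011), Approximation of linear fractional-multiplicative problems, *Mathematical Programming* 128: 437–443.
7. Falk, J.E. and Palocsay, S.W. (1994), Image space analysis of generalized fractional programs, *Journal of Global Optimization* 4: 63–88.
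8. Freund, R.W. and Jarre, F. (2001), Solving the sum-of-ratios problem by an interior-point method, *Journal of Global Optimization* 19: 83–102.
9. Hansen, P., Jaumard, B. and Lu, S.-H. (1991), On the number of iterations of Piyavskii's global optimization algorithm, *Mathematics of Operations Research* 16: 334–350.
10. Har-Peled, S., Jones, M. and Rahul, S. (2021), Active-learning a convex body in low dimensions, *Algorithmica* 83: 1885–1917.
11. Hunter, Z., Milojević, A., Sudakov, B. and Tomon, I. (2024), Disjoint pairs in set systems and combinatorics of low rank matrices, preprint.
12. Jiao, H. and Shang, Y. (2025), Image space branch-reduction-bound algorithm for globally solving the sum of affine ratios problem, *Journal of Computational Mathematics* 43: 203–228.
13. Kaibel, V. and Weltge, S. (2015), Lower bounds on the sizes of integer programs without additional variables, *Mathematical Programming* 154: 407–425.
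14. Kuno, T. (2002), A branch-and-bound algorithm for maximizing the sum of several linear ratios, *Journal of Global Optimization* 22: 155–174.
15. Lovett, S. (2016), Communication is bounded by root of rank, *Journal of the ACM* 63: Article 1.
16. Matsui, T. (1996), NP-hardness of linear multiplicative programming and related problems, *Journal of Global Optimization* 9: 113–119.
17. Mittal, S. and Schulz, A.S. (2013), An FPTAS for optimizing a class of low-rank functions over a polytope, *Mathematical Programming* 141: 103–120.
18. Mustafa, N.H. and Ray, S. (2017), ε-Mnets: hitting geometric set systems with subsets, *Discrete & Computational Geometry* 57: 625–640.
19. Sudakov, B. and Tomon, I. (2023), Matrix discrepancy and the log-rank conjecture, preprint.
20. Zhao, R. (2026), The instance-dependent price of certified Lipschitz optimization, arXiv:2612.00986.
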